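# Learning Elo Ratings of Players Who Tire: Minimax Regret for Every Recovery Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits can schedule matches among Elo-rated players with regret $\tilde O(\sqrt T)$, provided that the ratings never change. Yan et al. (2022) noted that frequent matches tire the players, and proposed extending match scheduling to this case. In this paper, we determine how far the $\sqrt T$ guarantee extends. Each rating is an unknown decreasing Lipschitz function of the player's workload, and a fraction $\beta$ of the workload carries over to the next round. For $n\ge3$ players and every $\beta<1$, the minimax regret is
$$\tilde\Theta\big(\sqrt{nT}+T^{(2+d)/(3+d)}\big),\qquad d=\min\{1,\ \ln 3/\ln(1/\beta)\}.$$
The exponent rises from $2/3$ at $\beta=0$ to $3/4$ at $\beta=1/3$ and stays there. At $\beta=1$, where players never recover, the minimax regret falls to $\tilde\Theta(\sqrt{nT})$. A $\sqrt T$ guarantee therefore survives exactly when fatigue is permanent.

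## 1 Introduction

This paper studies online match scheduling when playing a match weakens the players. In the Elo model, $x$ beats $y$ with probability $\sigma(r_x-r_y)$, where $\sigma(z)=1/(1+e^{-z})$. Yan et al. (2022) treat scheduling as a dueling bandit problem whose reward is the mean rating of the selected pair. They state a regret bound of $O(n\sqrt T\log T)$ for their algorithm MaxIn-Elo. Their ethical statement observes that constant skill is unrealistic for players who spend energy, and suggests modelling this effect in the scheduler.

Fatigue creates two difficulties that are specific to comparisons. Firstly, a player's own results need not reveal a decline, because the opponents may be declining too. Secondly, when players recover, the scheduler must decide whether a rest is worth its price. This requires comparing one player in two different conditions, which no single match can do.

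We show that the first difficulty costs only logarithmic factors in the worst case, while the second changes the exponent. Our contributions are as follows.

- For every $\beta<1$, we construct games on which every scheduler has regret $\tilde\Omega(T^{(2+d)/(3+d)})$. Here $d$ is the dimension of the set of reachable workloads.
- We give a matching upper bound, in which $n$ enters only through the fatigue-free term $\sqrt{nT}$.
- For permanent fatigue of arbitrary shape, we give a scheduler with regret $O(\sqrt{nT}\log^3T)$ that stores only $O(\log T)$ integers.

## 2 Related Work

For fixed preferences, Yue et al. (2012) introduced $n$-armed dueling bandits and a champion-and-challenger algorithm. The minimax regret is of order $\sqrt{nT}$ (see Saha and Gaillard 2022). Saha and Gupta (2022) allow preferences to drift, but the drift does not depend on the schedule. We know of no earlier minimax result for dueling bandits whose ratings respond to the schedule.

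When rewards are observed directly, permanent fatigue is the rotting bandit problem (Heidari, Kearns, and Roth 2016; Levine, Crammer, and Mannor 2017). Seznec et al. (2019) obtain regret $\tilde O(\sqrt{nT})$, together with logarithmic regret on fatigue-free instances. They use the fact that an arm's past rewards overestimate its present one, which fails for match outcomes. Our Lemma 3 adapts their regret decomposition. Rechecking discarded arms at several scales is an idea of Auer, Gajane, and Ortner (2019). Proposition 2 adapts a change-point argument of Garivier and Moulines (2011).

Recovering arms with observed rewards were studied by Kleinberg and Immorlica (2018) and Pike-Burke and Grünewälder (2019). Leqi et al. (2021) use a geometrically discounted workload, as we do, with a linear effect on rewards.

Our lower bound uses two known principles. One is to perturb a monotone curve under which many choices tie (Kleinberg and Leighton 2003). The other is that a costly search among many perturbations can give regret $T^{3/4}$ (Cesa-Bianchi et al. 2023). The new step is to produce both the ties and the cost from fatigue alone.

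## 3 Methodology

### 3.1 Background

There are $n$ players and $T\ge n$ rounds. In round $t$ the scheduler fills two *seats* with players $x_t,y_t$. As in Yan et al. (2022), a *self-match* $x_t=y_t$ is allowed. Any other match is called *real*.

Let $u_x(t)\in\{0,1,2\}$ be the number of seats taken by $x$. For a known $\beta\in[0,1]$, the *load* and rating of $x$ are
$$\ell_x(1)=0,\qquad \ell_x(t+1)=\beta\ell_x(t)+u_x(t),\qquad r_x(t)=f_x(\ell_x(t)).$$
The curves $f_x$ are unknown. The scheduler observes only whether $x_t$ wins, which has probability $\sigma(r_{x_t}(t)-r_{y_t}(t))$.

The reward of a round is the mean rating of its two seats. Let $\mathrm{OPT}(T)$ be the largest total reward of any $T$-round schedule. The regret is
$$R(T)=\mathrm{OPT}(T)-\sum_{t=1}^T\tfrac12\big(r_{x_t}(t)+r_{y_t}(t)\big)\ \ge 0.$$
For constant curves, this is the regret of Yan et al. (2022).

We use the following notation.

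- $\Lambda=\lceil24\ln T\rceil$.
- $\bar\ell=2/(1-\beta)$: an upper bound on all loads when $\beta<1$.
- $d=\min\{1,\ln3/\ln(1/\beta)\}$, with $d=0$ for $\beta=0$.
- A *word* $w\in\{0,1,2\}^q$: the seat counts of one player over $q$ rounds.
- $[w]=\sum_{i=1}^q w_i\beta^{q-i}$: the *value* of $w$, which is the load it produces from zero.
- $f_x(0)$: the *fresh rating* of $x$.

Hidden constants and powers of $\log T$ depend only on $\beta$.

### 3.2 Title-Match Algorithm ($\beta=1$)

**Algorithm overview.** One player holds a title and defends it against random challengers in $J$ lanes, where
$$J=\max\big\{1,\ \lceil\log_2(\sqrt{T/n}/\Lambda^2)\rceil\big\}.$$
Lane $j$ detects rating gaps of order $2^{-j}$. Round $t$ belongs to lane $j$ if $t$ is an odd multiple of $2^{J-j}$.

For each $j$, time is cut into consecutive *$j$-blocks* of length $L_j=\Lambda2^{J+j+1}$. These blocks are nested, and each $j$-block contains $\Lambda4^j$ rounds of lane $j$. The winning margin in lane $j$ is $b_j=\Lambda2^j$. A *trial* is the period for which a lane keeps one drawn challenger.

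> **Algorithm 1: Title-Match**
>
> 1. Choose any champion. Each lane draws a uniformly random challenger and sets its score $S_j=0$. Then repeat steps 2–4 in every round.
> 2. If the round belongs to lane $j$ and $|S_j|<b_j$, match the champion with that lane's challenger. Add $1$ to $S_j$ if the challenger wins, and $-1$ otherwise. In all other cases the champion plays a self-match.
> 3. Go through the lanes whose block has just ended, in increasing order of $j$. If no takeover has occurred since the block began, the trial is *complete*. If it is complete and $S_j=b_j$, the challenger takes over the title. Reset $S_j=0$ in any case.
> 4. Lanes with a complete trial draw new uniformly random challengers. The other lanes keep theirs.

When a champion fades and $k$ strong players remain, about $n/k$ trials find a replacement. Each player falls below a given level only once. This suggests a total of $\sum_k n/k\approx n\ln n$ trials, and Lemma 4 proves a bound of this kind.

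### 3.3 Calibrate-and-Plan Algorithm ($\beta<1$)

**Algorithm overview.** Whole curves are measured for only polylogarithmically many players. The remaining players are represented by one optimistic dummy, and are tested only when the best plan gives the dummy a seat.

Set $\varepsilon=T^{-1/(3+d)}$ and $H=\lceil\sqrt T\rceil$. Let $q\ge1$ be least with $\bar\ell\beta^q\le\varepsilon$, and put $s=4q+2$. By Lemma 1 below, there is a set $\mathcal W$ of $O(\varepsilon^{-d})$ words of length $q$ whose values come within $2\varepsilon$ of every reachable load. We include the zero word in $\mathcal W$.

To *calibrate* $x$, choose two other players $y,z$, with $y=1$ unless $x=1$. For each $w\in\mathcal W$, repeat the following $\lceil\Lambda/\varepsilon^2\rceil$ times: let $x$ follow $w$ while $z$ fills the other seats, then match $x$ with $y$. The logit of the win frequency estimates $f_x([w])-f_y(0)$. If $x=1$, subtract the estimate for the zero word. Extend the estimates to other loads by the nearest word value.

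All curves are thus estimated relative to $f_1(0)$. This common shift affects no decision, so we suppress it.

> **Algorithm 2: Calibrate-and-Plan**
>
> Start with all players active, all estimated fresh ratings equal to that of player 1, and $\delta=1$. Let $C$ be a large constant. Each phase runs as follows.
>
> 1. If more than $s$ players are active, let $\lambda$ be the $s$-th largest estimate. Deactivate players whose estimate is below $\lambda-2\delta$.
> 2. If at most $3s$ players remain, calibrate them all and repeat their best estimated $H$-round schedule until time $T$.
> 3. Otherwise, call the $s$ players with the largest estimates the *core*, any $s$ others the *referees*, and the rest the *pool*. Calibrate the core and the referees. Then play $q$ self-matches of a core player.
> 4. Compute the best estimated $H$-round schedule, from zero loads, for the core and a dummy of constant rating $\lambda+\delta$. Repeat this plan. In each round, a first dummy seat goes to the next pool player in cyclic order, and a second to the next referee.
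> 5. If $\delta\ge C\varepsilon$, stop after the first repetition by which every pool player has played $C\Lambda/\delta^2$ matches in step 4. Re-estimate the fresh ratings as in Appendix A.2, halve $\delta$, and begin a new phase.

Table 1 compares the resulting rates with those attainable when each seat reveals a noisy score.

| Carry-over | Noisy scores (upper bound) | Match outcomes (minimax) |
|---|---|---|
| $\beta=0$ | $T^{1/2}$ | $T^{2/3}$ |
| $0<\beta<1/3$ | $T^{(1+d)/(2+d)}$ | $T^{(2+d)/(3+d)}$ |
| $1/3\le\beta<1$ | $T^{2/3}$ | $T^{3/4}$ |
| $\beta=1$ | $T^{1/2}$ (Seznec et al. 2019) | $T^{1/2}$ |

*Table 1: Regret for fixed $n\ge3$, up to logarithmic factors.*

## 4 Regret Analysis

We make one assumption. All proofs are in the Appendix.

**Assumption 1.** Each $f_x:[0,\infty)\to[0,1]$ is nonincreasing and $1$-Lipschitz.

For $\beta\in\{0,1\}$ the loads are integers, so the Lipschitz condition is no restriction. The first lemma counts the loads that a scheduler can distinguish.

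**Lemma 1.** *Let $0<\beta<1$ and let $q$ be large.*

*(a) There are $O(\beta^{-qd})$ words of length $q$ whose values come within $2\bar\ell\beta^q$ of every reachable load.*

*(b) There are $\Omega(\beta^{-qd})$ words of length $q$ whose values are pairwise at least $\beta^q$ apart, and none of which has more than $\lceil\log_3q\rceil$ consecutive zeros.*

For $\beta=0$, the three words of length one give all loads.

The hard instances are perturbations of a *reference game*. Fix $a\in(0,1]$, and put $\alpha=(1-\beta)/8$ and $h(\ell)=\alpha(a-\ell)_+$. Define
$$\bar f_1(\ell)=\tfrac12+h(\ell),\qquad f_2(\ell)=\tfrac12-h\big(\beta(\bar\ell-\ell)_+\big),\qquad f_x\equiv0\quad(x\ge3).\tag{1}$$
Player 1 earns a bonus after a rest. Player 2, who covers that rest, pays for the bonus one round earlier.

**Lemma 2.** *For $\beta<1$, every schedule in the game (1) has total reward at most*
$$\frac T2+\frac{\bar\ell}4-\frac12\sum_{t:\,u_1(t)=1}h(\ell_1(t)).$$

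So no pattern of rests gains more than a constant, and every real match that observes the bonus wastes half of it.

The next two lemmas concern $\beta=1$. Let $\mu=\max_x r_x(T+1)$ be the best rating left at the end.

**Lemma 3.** *For $\beta=1$, every schedule satisfies $2R(T)\le n+\sum_{\text{seats}}(\mu-r)_+$, where $r$ is the rating in the seat.*

**Lemma 4.** *Run Algorithm 1 with $\beta=1$. Let $\theta$ be the largest multiple of $2^{-J}$ not exceeding $\mu$, and put $\theta_j=\theta-4\Lambda2^{-j}$. With probability $1-O(1/T)$, for every $j$, only $O(nJ\Lambda)$ of the $j$-blocks contain a round in which the champion's rating is below $\theta_j$.*

This bound is linear in $n$, although the title may change hands far more than $n$ times. We can now state the main result.

**Theorem 1.** *Fix $\beta\in[0,1]$ and let $3\le n\le T$. Under Assumption 1,*
$$\inf_{\text{schedulers}}\ \sup_{f}\ \mathbb E R(T)=\begin{cases}\tilde\Theta\big(\sqrt{nT}+T^{(2+d)/(3+d)}\big),&\beta<1,\\[2pt] \tilde\Theta\big(\sqrt{nT}\big),&\beta=1.\end{cases}$$
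*Algorithm 2 attains the first rate. For $\beta=1$, Algorithm 1 has expected regret $O(\sqrt{nT}\log^3T)$.*

Two further statements isolate the role of comparisons. With recovery, they are polynomially worse than scores.

**Proposition 1.** *Fix $n$ and $\beta<1$. If each seat reveals a Bernoulli score whose mean is its rating, then expected regret $\tilde O(T^{(1+d)/(2+d)})$ is attainable.*

Without recovery, the price of comparisons appears on easy games.

**Proposition 2.** *Let $\beta=1$. A scheduler with worst-case expected regret $R$ has expected regret at least $\frac18\lfloor T/(16R+4)\rfloor$ on the fatigue-free game with ratings $(1,\frac12,0,\dots,0)$.*

In particular, a scheduler with polylogarithmic regret on this one game has regret $\tilde\Omega(T)$ under permanent fatigue. The two simultaneous guarantees of Seznec et al. (2019) cannot both hold for match outcomes.

## 5 Discussions

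We have determined the minimax regret of Elo match scheduling under fatigue, up to logarithmic factors, for every recovery rate. Permanent fatigue preserves the fatigue-free rate. Any recovery raises the exponent to between $2/3$ and $3/4$.

There are two main limitations. Firstly, the results use the protocol of Yan et al. (2022), in which self-matches are allowed. Forbidding them gives a different problem. Secondly, for $\beta<1$ the result is statistical and treats $\beta$ as fixed. Algorithm 2 plans by exhaustive search, and we do not describe the transition in which $\beta\to1$ as $T$ grows.

## Ethical Statement

The objective studied here counts playing strength and ignores the welfare of the players. A scheduler for human competitions would also need limits on workload, which our algorithms do not impose.

## Appendix A: Theories and Proofs

We use the Azuma–Hoeffding inequality, Pinsker's inequality, and the chain rule for KL divergence. Since $\sigma'\le1/4$, two Bernoulli laws whose logits differ by $z$ have divergence at most $z^2/8$.

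For $\beta<1$, Assumption 1 gives two simple facts.

- **(P1)** Changing the initial loads within $[0,\bar\ell]$ changes each rating in round $t$ by at most $\bar\ell\beta^{t-1}$. It therefore changes the total reward of a schedule by $O(1)$.
- **(P2)** Zero initial loads are the most favourable. Hence $\mathrm{OPT}(T)\le(T/H+1)\,\mathrm{OPT}(H)$ for every $H$.

### A.1 Proofs of Lemmas

**Proof of Lemma 1.** (a) A load is within $\bar\ell\beta^q$ of the value of the player's last $q$ seat counts, padded with zeros. If $\beta\le1/3$, keep all $3^q=\beta^{-qd}$ words. Otherwise, cut $[0,\bar\ell]$ into intervals of length $\bar\ell\beta^q$, and keep one word for each interval that contains a value.

(b) Suppose $\beta\le1/3$. If the last position where two words differ has weight $\beta^i$, their values differ by at least
$$\beta^i-2\sum_{j=i+1}^{q-1}\beta^j\ge\beta^{q-1},$$
by repeated use of $\beta^j-2\beta^{j+1}\ge\beta^{j+1}$. With $m=\lceil\log_3q\rceil$, the fraction of words containing $m+1$ consecutive zeros is at most $q3^{-m-1}\le1/3$. Keep the others.

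Suppose $\beta>1/3$. The interval $I=[\bar\ell-1/\beta,\ \bar\ell]$ has a positive left endpoint. The sets $u+\beta I$, for $u=0,1,2$, cover $[\bar\ell-3,\bar\ell]\supseteq I$. Working backwards, every $z\in I$ is therefore the end of a $q$-step trajectory of maps $\ell\mapsto\beta\ell+u$ that stays in $I$.

The word of this trajectory has value within $\bar\ell\beta^q$ of $z$. Its zero runs have length $O(1)$, because $I$ is bounded away from zero. Now take points $z$ spaced $3\bar\ell\beta^q$ apart. ∎

**Proof of Lemma 2.** Write $h_t=h(\ell_1(t))$. Let $z_t$ be the number of seats taken by players $3,\dots,n$, and put
$$e_t=\bar\ell-\ell_1(t)-\ell_2(t)=\bar\ell\beta^{t-1}+\sum_{x\ge3}\ell_x(t)\ge0.$$
Then $\alpha\sum_te_t\le(\bar\ell+\sum_tz_t)/8$. We claim that the reward of round $t$ is at most
$$\tfrac12+h_t-h_{t+1}-\tfrac12h_t\mathbf 1\{u_1(t)=1\}+\alpha e_t-z_t/8.\tag{2}$$

If $u_1(t)\ge1$, then $\ell_1(t+1)\ge1\ge a$, so $h_{t+1}=0$. The reward is $\frac12+h_t$ when $u_1(t)=2$. It is at most $\frac12+\frac12h_t-z_t/4$ when $u_1(t)=1$.

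If $u_1(t)=0$, then $\ell_1(t+1)=\beta\ell_1(t)$. A seat of player 2 has rating
$$\tfrac12-h(\beta\ell_1(t)+\beta e_t)\le\tfrac12-h_{t+1}+\alpha e_t.$$
Any other seat has rating $0\le\frac12-h_{t+1}-\frac14$. This proves (2).

Sum (2) over $t$. The terms $h_t-h_{t+1}$ telescope, the terms in $z_t$ cancel, and $h_1+\bar\ell/8\le\bar\ell/4$. ∎

**Proof of Lemma 3.** Number each player's seats $k=0,1,\dots$. Seat $k$ of player $x$ has rating $f_x(k)$, unless it is the second seat of a self-match, where it has rating $f_x(k-1)$. These excesses sum to at most $1$ per player. Hence
$$2\,\mathrm{OPT}(T)\le n+2T\mu+\sum_x\sum_{k\ge0}(f_x(k)-\mu)_+.$$
A nonzero term has $k<\ell_x(T+1)$. It therefore corresponds to a seat of our schedule with rating $r\ge f_x(k)$. Subtracting $\sum_{\text{seats}}r$ and using $\mu+(r-\mu)_+-r=(\mu-r)_+$ gives the claim. ∎

**Proof of Lemma 4.** Ratings never increase when $\beta=1$.

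*Step 1: accuracy of the tests.* In a test match, let $g$ be the challenger's rating minus the champion's. The score increment has conditional mean $\tanh(g/2)$. For $g\in[0,1]$,
$$0.46g\le\tanh(g/2)\le g/2.$$
Let $\mathcal E$ be the event that, throughout every $j$-block and for every $j$, the score $S_j$ is within $b_j/2$ of the sum of its conditional means. By the maximal Azuma–Hoeffding inequality, a given block fails with probability at most $2e^{-\Lambda/8}$. So $\mathbb P(\mathcal E)=1-O(1/T)$. On $\mathcal E$ the following hold.

- **(E1)** If a $j$-block ends with a takeover by lane $j$, some match of that lane in the block has $g\ge2^{-j}$. Indeed, at most $\Lambda4^j$ means sum to at least $b_j/2$.
- **(E2)** If $g\ge4\cdot2^{-j}$ throughout a full $j$-block, then $S_j$ reaches $b_j$. It cannot reach $-b_j$, and after $\Lambda4^j$ matches it would be at least $1.84b_j-0.5b_j>b_j$.
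- **(E3)** Over any consecutive matches of lane $j$ within a $j$-block, $\sum\tanh(g/2)\ge-3b_j$.

By step 3 of the algorithm, a winning block lies within a single reign.

*Step 2: every relapse uses up a player.* Let $N_t(v)$ count the players with $r_x(t)\ge v$. Call a round *$v$-low* if the champion's rating is below $v$. On $\mathcal E$:

> (★) If rounds $t<t'$ are $v$-low and some round between them is not, then $N_{t'}(v)<N_t(v)$.

To see this, choose $\tau\in(t,t')$ that is not low while $\tau+1$ is low. The champion at $\tau$ had rating at least $v$ at all earlier times, so that reign began after $t$.

If the reign continues at $\tau+1$, this champion has just fallen below $v$. Otherwise, by (E1), the successor had rating above $v$ at some time during the reign, and is below $v$ at $\tau+1$. This proves (★).

In particular, the $v$-low rounds form at most $n+1$ intervals.

*Step 3: few trials contain a $\theta_j$-low round.* Fix a lane $j$ and a level $v\in[0,1]\cap2^{-J}\mathbb Z$. Put $v^+=v+4\cdot2^{-j}$ and $W_t=N_t(v)+N_t(v^+)\le2n$. Call a trial *lucky* if its first round is $v$-low and its challenger then has rating at least $v^+$.

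On $\mathcal E$, the count $W$ strictly decreases between the first rounds $t<t'$ of two lucky trials. Suppose that $N(v^+)$ does not decrease. Then the first challenger keeps a rating of at least $v^+$ through $t'$. If all rounds in $[t,t']$ were low, (E2) would give this challenger the title, a contradiction. So (★) applies.

For a trial starting at $t$, let $Z=1/W_t$ if it is lucky and $Z=0$ otherwise. On $\mathcal E$ we have $\sum Z\le1+\ln(2n)\le\Lambda$. Challengers are drawn after all takeovers of the round, so the conditional mean $\bar Z$ satisfies
$$\bar Z\ge\mathbf 1\{t\text{ is $v$-low}\}\,\frac{N_t(v^+)}{2nN_t(v)},$$
where $0/0=0$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum\bar Z/2-\sum Z)$ is a supermartingale. Thus $\sum\bar Z\le2\sum Z+2\Lambda$, except with probability $e^{-\Lambda}$. By a union bound, with probability $1-O(1/T)$ the event $\mathcal E$ holds and, for all $j$ and $v$,
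$$\sum_{\text{trials of lane $j$ starting at a $v$-low }t}\frac{N_t(v^+)}{N_t(v)}\le8n\Lambda.\tag{3}$$
We work on this event from now on.

If $\theta_j\le0$, there are no $\theta_j$-low rounds. Otherwise, apply (3) at the levels $v_k=\theta-4k2^{-j}$ for $k=1,\dots,\Lambda$. Since $\theta\le\mu$, we have $N_t(v_0)\ge1$ for every $t$. The AM–GM inequality gives
$$\frac1\Lambda\sum_{k=1}^{\Lambda}\frac{N_t(v_{k-1})}{N_t(v_k)}\ge n^{-1/\Lambda}\ge e^{-1}.$$
A $\theta_j$-low round is low at all these levels. Averaging (3) over $k$ shows that at most $8en\Lambda$ trials start at such a round.

Any other trial containing a $\theta_j$-low round contains the start of a low interval. Hence $O(n\Lambda)$ trials of lane $j$ contain a $\theta_j$-low round.

*Step 4: few takeovers occur below $\theta$.* Consider the takeovers by lane $i$ whose winning block is entirely $\theta$-low. By Step 3, only $O(n\Lambda)$ of these blocks contain a $\theta_i$-low round.

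For each remaining takeover, (E1) gives a round $t$ of its winning block and a level
$$v\in\{\theta_i+2^{-i},\ \theta_i+2\cdot2^{-i},\ \dots,\ \theta\}$$
such that the champion is below $v$ and the challenger is at least $v$.

Suppose two takeovers share $v$, with rounds $t<t'$. The first challenger either falls below $v$ by the start of the new reign, or supplies a round between $t$ and $t'$ that is not $v$-low. In both cases $N_{t'}(v)<N_t(v)$.

Each of the $4\Lambda$ levels is therefore used at most $n$ times. Over all lanes, there are $O(nJ\Lambda)$ takeovers with an entirely $\theta$-low winning block.

*Step 5: counting blocks.* By Step 2, at most $2(n+1)$ of the $j$-blocks are partly but not entirely $\theta_j$-low. At most one block is cut off by the horizon.

Every other block containing a $\theta_j$-low round is entirely low. It either completes a trial counted in Step 3, or contains the winning block of a takeover by a lane $i<j$, counted in Step 4. The total is $O(nJ\Lambda)$. ∎

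### A.2 Proof of Theorem 1

**Lower bound $\sqrt{nT}$.** This is the standard argument. When all ratings equal $1/2$, some player has at most $2T/n$ expected seats. Raise that player's rating by $\Delta=\frac14\sqrt{n/T}$. The divergence between the two laws is at most $1/64$, so their total variation distance is below $1/10$. The raised player then has at most $2T(1/3+1/10)<T$ expected seats. The expected regret is at least $\Delta T/2=\sqrt{nT}/8$.

**Lower bound for $\beta<1$.** We may assume that $T$ is large.

*Step 1: many tied routines.* First let $\beta>0$. Choose the following parameters.

- $q$ is least with $\beta^{q(3+d)}\le1/T$, and $m=\lceil\log_3q\rceil$.
- $p$ is a fixed integer with $1-\beta^p\ge\sqrt\beta$.
- $k$ is least with $a:=\bar\ell\beta^{k-1/2}\le\beta^{m+1}$.

Then $a>\beta^{m+2}\ge1/\mathrm{polylog}(T)$. Use this $a$ in (1).

Take words $w^1,\dots,w^K$ from Lemma 1(b), with $K=\Omega(\beta^{-qd})$. In *routine $i$*, player 1 follows
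$$\big(w^i,\ \underbrace{2,\dots,2}_{p},\ \underbrace{0,\dots,0}_{k},\ 2\big),$$
and player 2 fills the other seats. Its length is $Q=q+p+k+1=\Theta(\log T)$.

Consider the periodic loads under endless repetition, for which $\ell_1+\ell_2=\bar\ell$. Let $\lambda_i$ be the load of player 1 in the final round of the routine. It is an affine function of $[w^i]$ with slope $\beta^{p+k}/(1-\beta^Q)$. The $\lambda_i$ are therefore at least $2\eta$ apart, where $\eta=\frac12\beta^{q+p+k}$. Also $\lambda_i\le\bar\ell\beta^k=a\sqrt\beta$.

During the first $q+p$ rounds we have $\ell_1\ge\beta^m\ge a/\beta$, so both players have rating $1/2$. In the $j$-th of the $k$ resting rounds,
$$\ell_1\ge\bar\ell\beta^{j-1/2}\ge a.$$
Player 2 is therefore penalized only in the last resting round, by $h(\lambda_i)$. Player 1 earns the bonus $h(\lambda_i)$ in the next round. Every routine earns exactly $Q/2$ per period in the reference game.

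For $\beta=0$, take $a=K=1$, the routine $(0,2)$, $Q=2$, $\lambda_1=0$ and $\eta=T^{-1/3}$. The same conclusion holds.

*Step 2: the perturbed games.* Put
$$\Delta=\alpha\eta/2,\qquad \zeta=\alpha a(1-\sqrt\beta)/2,\qquad I_i=(\lambda_i-\eta,\lambda_i+\eta).$$
The intervals $I_i$ are disjoint. Since $\eta/a\to0$, we have $h\ge\zeta\ge\Delta$ on each of them. Games $0,1,\dots,K$ replace $\bar f_1$ in (1) by
$$f_1^0=\tfrac12+(h-\Delta)_+,\qquad f_1^i(\ell)=f_1^0(\ell)+\alpha\big(\eta-|\ell-\lambda_i|\big)_+.$$
On $I_i$ the curve $f_1^0$ has slope $-\alpha$. All these curves therefore satisfy Assumption 1.

Let $V_i$ count the rounds in which player 1 plays with load in $I_i$. Let $M_i$ count the real matches among them. Write $R_i$ for the regret in game $i$.

In game $0$, self-matches of player 1 earn at least $T/2$. Moreover $f_1^0\le\bar f_1$, with a difference of $\Delta$ on each $I_i$. Lemma 2 gives, for a constant $C_0$,
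$$R_0\ge\frac\zeta2\sum_iM_i+\frac\Delta2\sum_iV_i-C_0.\tag{4}$$
In game $i\ge1$, routine $i$ earns $Q/2+\Delta$ per period, and $f_1^i\le\bar f_1+\Delta\mathbf 1_{I_i}$. By (P1) and Lemma 2, after enlarging $C_0$,
$$R_i\ge\Delta(T/Q-V_i)-C_0.\tag{5}$$

*Step 3: change of measure.* Put $\Gamma=\Delta T/Q$. For large $T$,
$$\Gamma=\tilde\Omega\big(T^{(2+d)/(3+d)}\big),\qquad\Gamma\ge100C_0,\qquad\Delta^2\Gamma\le\zeta K.$$
For $\beta>0$, these follow from $\Delta=\Theta(a\beta^q)$, $\zeta=\Theta(a)$ and
$$\frac{\Delta^2\Gamma}{\zeta K}=O\!\left(\frac{\beta^{q(3+d)}T}{Q}\right)=O(1/Q).$$
For $\beta=0$, they follow from $\Delta=T^{-1/3}/16$ and $\zeta=1/16$.

Suppose that $\mathbb E_0R_0\le\Gamma/100$. By (4), every $i$ has $\mathbb E_0V_i\le T/(25Q)$, and some $i$ has $\mathbb E_0M_i\le\Gamma/(25\zeta K)$. Fix this $i$.

The outcome laws of games $0$ and $i$ differ only in the matches counted by $M_i$, where the logits differ by at most $2\Delta$. Hence
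$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{\Delta^2}2\,\mathbb E_0M_i\le\frac1{50}.$$
By Markov's and Pinsker's inequalities,
$$\mathbb P_i\big(V_i\le T/(2Q)\big)\ge1-\tfrac2{25}-\tfrac1{10}>0.8.$$
Regret is nonnegative, so (5) gives $\mathbb E_iR_i\ge0.8\cdot0.49\,\Gamma$. In either case some game has expected regret at least $\Gamma/100$.

**Upper bound for $\beta<1$.** Again assume that $T$ is large.

*Step 1: $s$ players suffice.* Call the $s$ players with the highest fresh ratings the *leaders*. If $n\le s$, all players are leaders.

In any schedule, replace the seats of non-leaders one at a time. Each time, choose a leader who has no seat within $q$ rounds on either side. Such a leader exists because that window contains at most $4q+1$ other seats.

In the final schedule, every inserted seat has load at most $\bar\ell\beta^q\le\varepsilon$. Every original seat of a leader gains at most $\varepsilon$ load. The leaders alone can therefore earn $\mathrm{OPT}(H)-\varepsilon H$ in $H$ rounds.

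*Step 2: the estimates are accurate.* In a calibration match, the load of $x$ is within $\varepsilon$ of $[w]$, and that of $y$ is at most $\varepsilon$. By Azuma–Hoeffding and a union bound, with probability $1-O(1/T)$ every calibrated curve is accurate to $O(\varepsilon)$ at all reachable loads.

In step 4 of the algorithm, pool players and referees rest for at least $q$ rounds before each match. Their ratings are then within $\varepsilon$ of their fresh ratings. Each opponent of a pool player is calibrated and has a known load, so its rating has an estimate $\hat r_t$ accurate to $O(\varepsilon)$.

Estimate a pool player's fresh rating by the solution $z$ of
$$\sum_t\sigma(z-\hat r_t)=\text{number of wins},$$
using the player's first $N=\lceil C\Lambda/\delta^2\rceil$ matches in step 4. Within distance $1$ of the true value, the left side has slope $\Omega(N)$. By Azuma–Hoeffding, with probability $1-O(1/T)$ all these estimates have error $O(\sqrt{\Lambda/N}+\varepsilon)$. This is at most $\delta/2$ when $C$ is large. For the core and the referees, use the calibrated values at load zero.

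By induction, each phase begins with errors at most $\delta$. No leader is ever deactivated. Every pool player and referee has a fresh rating in $[\lambda-3\delta,\lambda+\delta]$.

*Step 3: summing the regret.* The dummy is at least as strong as every active player outside the core. By Step 1, the estimated value of each plan is at least $\mathrm{OPT}(H)-O(\varepsilon H)$. By (P1), one repetition earns at least
$$\mathrm{OPT}(H)-O(\varepsilon H+1)-O(\delta)\cdot\#\{\text{rounds with a dummy seat}\}.$$
The same bound, without the last term, holds in step 2 of the algorithm.

In a phase with $\delta\ge C\varepsilon$, the last term totals
$$O\big(\delta\min\{T,\ n\Lambda/\delta^2+H\}\big)=O(\sqrt{nT\Lambda}).$$
In a phase with $\delta<C\varepsilon$, it totals $O(\varepsilon T)$.

There are $O(\log T)$ phases. Each spends $\tilde O(\varepsilon^{-2-d})$ rounds on calibration and rest, and at most one repetition is cut off by the horizon. With (P2),
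$$\mathbb ER(T)=\tilde O\big(\varepsilon^{-2-d}+\varepsilon T+T/H+H+\sqrt{nT}\big)=\tilde O\big(\sqrt{nT}+T^{(2+d)/(3+d)}\big).$$

**Upper bound for $\beta=1$.** If $\sqrt{T/n}<2\Lambda^2$, the trivial bound $R(T)\le T$ suffices. Otherwise $2^J=\Theta(\sqrt{T/n}/\Lambda^2)$. Work on the event used in the proof of Lemma 4.

Define the *shortfall* of a rating $r$ as $(\theta-r)_+$, and let $D_t$ be the champion's shortfall. Since $D_t\le1$,
$$D_t\le4\Lambda2^{-J}+\sum_{j=1}^J4\Lambda2^{-j}\,\mathbf 1\{D_t>4\Lambda2^{-j}\}.$$
By Lemma 4, the $j$-th indicator is nonzero in $O(nJ\Lambda L_j)$ rounds. Using $J\le\Lambda$,
$$\sum_tD_t=O\big(\Lambda T2^{-J}+\Lambda^5n2^J\big).\tag{6}$$

Now let $D_t'$ be the shortfall of a challenger. Within a $j$-block, the matches of lane $j$ with $D_t'>0$ form a final segment. In each of them $-g\ge D_t'-D_t$, so
$$\tanh(-g/2)\ge\tanh(D_t'/2)-D_t/2\ge0.46D_t'-0.5D_t.$$
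By (E3), $\sum D_t'\le7b_j+2\sum D_t$ over these matches. Since $b_j/L_j=2^{-J-1}$, summing over all blocks and lanes bounds the challengers' total shortfall by
$$O\big(JT2^{-J}+\Lambda2^J\big)+2\sum_tD_t.\tag{7}$$

The champion takes at most two seats per round, and $\mu\le\theta+2^{-J}$. Lemma 3, (6) and (7) give
$$R(T)=O\big(\Lambda T2^{-J}+\Lambda^5n2^J\big)=O\big(\sqrt{nT}\log^3T\big).$$
The complementary event adds $O(1)$ to the expectation. This completes the proof of Theorem 1. ∎

### A.3 Proofs of Propositions

**Proof of Proposition 1.** We use standard optimistic planning. Put $\varepsilon=T^{-1/(2+d)}$ and $H=\lceil1/\varepsilon\rceil$. By Lemma 1, the reachable loads split into $K=O(\varepsilon^{-d})$ cells of diameter at most $\varepsilon$.

Give a player–cell pair with $N$ scores the index $\min\{1,\ \text{mean}+\varepsilon+\sqrt{\Lambda/N}\}$, or $1$ if $N=0$. With probability $1-O(1/T)$, every index bounds the ratings in its cell from above, and exceeds them by at most $2\varepsilon+2\sqrt{\Lambda/N}$.

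Every $H$ rounds, play the $H$-round schedule that is best under the current indices and loads. By (P1), its value under the indices is at least $\mathrm{OPT}(H)-O(1)$.

For each pair, the episodes beginning with $N<2H$ account for at most $4H$ seats. Each later episode at most doubles $N$. By Cauchy–Schwarz and (P2), the regret is
$$O\big(T/H+\varepsilon T+nKH+\sqrt{nKT\Lambda}\big)=\tilde O\big(T^{(1+d)/(2+d)}\big).\qquad∎$$

**Proof of Proposition 2.** Let $S$ be the expected regret on the fatigue-free game. Put $w=2\lceil8R\rceil+2\le16R+4$ and $M=\lfloor T/w\rfloor$.

For $0\le k<M$, let $A_k$ be the event that player 1 reaches load $w(k+1)$ without playing a real match at a load in $[wk,w(k+1))$. Consider the game in which player 1 has rating $1$ at integer loads below $wk$, and rating $0$ afterwards.

The event $A_k$ has the same probability in both games, because no outcome distinguishes them before it is decided. On $A_k$, the modified game has at most $wk+1$ seats of rating $1$ and at least $w-1$ seats of rating $0$. Its optimum is at least $T/2+wk/4$, so its regret is at least $(w-2)/4\ge4R$. Hence $\mathbb P(A_k)\le1/4$.

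If $S\ge T/16$, we are done. Otherwise, by Markov's inequality, player 1 reaches load $T$ in the fatigue-free game with probability at least $3/4$. Each of the $M$ load intervals then contains a real match with probability at least $1/2$. Every real match costs at least $1/4$, so $S\ge M/8$. ∎
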